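# The critical biasing ratio for density estimation based on negatively dependent data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how strongly a negatively dependent sample can be biased before density estimation breaks down. Under negative regression dependence, the answer is determined by the ratio $R$ of the largest to the smallest value of the biasing function. For $R<2$, the variance of a sum is at most $2/(2-R)$ times the sum of the variances, this constant is optimal, and wavelet estimators attain the pointwise rates of independent data. Uniformly consistent estimation is still possible for $R=2$. It is impossible for every biasing function with $R>2$, monotone or not. Under negative association alone, the variance bound already fails for every $R>1$.

**Keywords:** Biased data; Negative regression; Negative association; Pointwise density estimation; Wavelets

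## 1 Introduction

In many surveys, the chance of recording a unit depends on its value. The observations $Y_1,\dots,Y_n$ are then modelled as having the common density
$$g(y)=\frac{\omega(y)f(y)}{\mu},\qquad y\in[0,1],\tag{1}$$
where the biasing function $\omega$ is known, $f$ is the density to be estimated, and $\mu=\int\omega f$.

For independent data, Efromovich [11] obtained sharp minimax results and Chesneau [8] studied wavelet thresholding. Liu and Xu [17] considered negatively associated data. Guo and Kou [13] studied the pointwise risk for such data, with $\omega$ nonincreasing and bounded away from $0$ and $\infty$.

The last two papers impose negative dependence on the sample *after* it has been biased. Its usual causes, such as a fixed total, act *before* selection. Suppose that $X=(X_1,\dots,X_n)$ has law $P$ and that, given $X$, the units are recorded independently with probabilities proportional to $\omega(X_i)$. A completely recorded sample has the law
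$$P^\omega(dy)\propto\omega(y_1)\cdots\omega(y_n)\,P(dy).\tag{2}$$
For independent $X_i$ with density $f$, this is model (1). If $P$ is only negatively dependent, which biasing functions still allow estimation? Does monotonicity of $\omega$ help?

For binary variables, (2) is called an external field. Such fields can destroy negative association [19], whereas they preserve the strong Rayleigh property [3]. Garbe and Vondrák [12] proved concentration for binary variables under negative regression, without bias. Su and Hu [22] showed that negative regression does not carry over to conditioning on tail events. The closest quantitative result that we know is a covariance bound under external fields for downward closed set systems [6, Theorem 1.14]. None of these works determines how much bias negative dependence can tolerate.

We show that, under negative regression, the critical value of $\sup\omega/\inf\omega$ is exactly $2$, and that monotonicity plays no role. The main step is the construction of negatively regression dependent samples that lose the law of large numbers under any prescribed bias of larger ratio.

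### 1.1 Negative dependence and wavelets

**Definition 1.1** ([10, 16]) A random vector $X$ is *negatively regression dependent* (NRD) if, for all disjoint index sets $I,J$, the conditional law of $X_J$ given $X_I=x$ is stochastically nonincreasing in $x$ on a set of full measure. It is *negatively associated* (NA) if $\operatorname{Cov}(u(X_I),v(X_J))\le0$ for all disjoint $I,J$ and all bounded nondecreasing $u,v$.

Independent samples, samples drawn without replacement and multinomial vectors have both properties. Neither property implies the other (see [22]). By Fubini's theorem, almost every conditional law of an NRD vector given some of its coordinates is NRD.

For Borel weights $w_i:\mathbb R\to[1,R]$, put $P^w(dy)\propto\prod_iw_i(y_i)P(dy)$. Let $\mathcal N_n(R)$ be the set of all such laws on $\mathbb R^n$ with $P$ NRD. For a law $Q$ on $\mathbb R^n$, let $K(Q)$ be the smallest $K\ge1$ such that
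$$\operatorname{Var}_Q\sum_iu_i(Y_i)\le K\sum_i\operatorname{Var}_Qu_i(Y_i)$$
for all square integrable $u_i$. This is the spectral independence constant of [2], up to normalization. Always $K(Q)\le n$. Define
$$K_n(R)=\sup\{K(Q):Q\in\mathcal N_N(R),\ N\le n\}.$$

We write $A\lesssim B$ if $A\le CB$ with $C$ independent of $n$, and $A\sim B$ if also $B\lesssim A$. Let $\varphi,\psi$ be compactly supported Daubechies scaling and wavelet functions of class $C^m$. Put $\varphi_{j,k}=2^{j/2}\varphi(2^j\cdot-k)$, define $\psi_{j,k}$ likewise, and set $\alpha_{j,k}=\langle f,\varphi_{j,k}\rangle$, $\beta_{j,k}=\langle f,\psi_{j,k}\rangle$. The Besov ball of radius $H$ on $\mathbb R$ is denoted by $B^s_{r,q}(H)$.

**Lemma 1.1** ([14]) *Let $1\le r,q\le\infty$, $1/r<s<m$ and $s'=s-1/r$. Uniformly over $f\in B^s_{r,q}(H)$, we have $\|f\|_\infty\lesssim1$ and $|\beta_{j,k}|\lesssim2^{-j(s'+1/2)}$. The wavelet series converges uniformly to the continuous version of $f$.*

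### 1.2 Wavelet estimators and theorems

The first theorem locates the transition.

**Theorem 1**

(i) *If $1\le R<2$, then $\sup_nK_n(R)=2/(2-R)$.*

(ii) *$K_n(2)\to\infty$ and $K_n(2)\lesssim n/\ln n$.*

(iii) *If $R>2$, then $K_n(R)\sim n$.*

(iv) *If NRD is replaced by NA in the definition of $K_n$, then $K_n(R)\sim n$ for every $R>1$.*

*All four statements remain true if $P$ is required to be exchangeable and the $w_i$ to equal a single nonincreasing function.*

We use the estimators of [13]. With $\hat\mu_n=[n^{-1}\sum_i1/\omega(Y_i)]^{-1}$ and $t_n=\sqrt{\ln n/n}$, let
$$\hat\alpha_{j,k}=\frac{\hat\mu_n}{n}\sum_i\frac{\varphi_{j,k}(Y_i)}{\omega(Y_i)},\qquad \hat\beta_{j,k}=\frac{\hat\mu_n}{n}\sum_i\frac{\psi_{j,k}(Y_i)}{\omega(Y_i)},$$
$$\hat f^{\rm lin}=\sum_k\hat\alpha_{j_0,k}\varphi_{j_0,k},\qquad \hat f^{\rm non}=\hat f^{\rm lin}+\sum_{j=j_0}^{j_1}\sum_k\hat\beta_{j,k}1_{\{|\hat\beta_{j,k}|\ge\kappa t_n\}}\psi_{j,k}.$$
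For a class $\mathcal Q$ of joint laws, put
$$\mathcal R_n(\hat f,\mathcal Q)=\sup_{y\in[0,1]}\ \sup_{(f,Q)}\mathbb E_Q|\hat f(y)-f(y)|^p.$$
Here $f$ ranges over the densities in $B^s_{r,q}(H)$ supported in $[0,1]$, and $Q$ over the members of $\mathcal Q$ whose marginals all have density (1). Finally, set
$$R(\omega)=\frac{\operatorname{ess\,sup}\omega}{\operatorname{ess\,inf}\omega},\qquad \mathcal N_n^\omega=\{P^\omega:P\text{ is an NRD law on }[0,1]^n\}.$$

**Theorem 2** *Let $1/r<s<m$ and $1\le p<\infty$. Let $\omega$ be measurable and bounded away from $0$ and $\infty$.*

(i) *Let $R<2$. With $2^{j_0}\sim n^{1/(2s'+1)}$,*
$$\mathcal R_n(\hat f^{\rm lin},\mathcal N_n(R))\lesssim n^{-\frac{s'p}{2s'+1}}.$$
*With $2^{j_0}\sim n^{1/(2m+1)}$, $2^{j_1}\sim n/\ln n$ and a large constant $\kappa$,*
$$\mathcal R_n(\hat f^{\rm non},\mathcal N_n(R))\lesssim(\ln n/n)^{\frac{s'p}{2s'+1}}.$$

(ii) *If $p\le2$ and $2^{j_0}\sim(\ln n)^{1/(2s'+1)}$, then $\mathcal R_n(\hat f^{\rm lin},\mathcal N_n(2))\lesssim(\ln n)^{-\frac{s'p}{2s'+1}}$.*

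(iii) *If $R(\omega)>2$ and $H$ is large enough, then*
$$\liminf_{n\to\infty}\ \inf_{\hat f}\mathcal R_n(\hat f,\mathcal N_n^\omega)>0,$$
*where the infimum is over all estimators.*

**Remark 1** A member of $\mathcal N_n^\omega$ with marginal densities lies in $\mathcal N_n(R(\omega))$. Thus, for large $H$ and quadratic risk, model (2) admits a uniformly consistent estimator if and only if $R(\omega)\le2$. We do not determine the exact rates at $R=2$. The target $f$ is always defined by (1); for dependent $X$ it need not be the density of $X_1$.

**Remark 2** The rates in (i) are the minimax and adaptive rates for independent data (see [4, 20]). The choice $R=1$ covers NRD observations with an arbitrary, possibly nonmonotone, $\omega$. The logarithmic factor is smaller than the factor $(\ln n)^{3p/2}$ stated in [13] for NA observations.

**Remark 3** We do not use the bounds of [13]. Their proof splits $\psi$ into two monotone parts, and inequality (12) there treats these parts as localized. A nonzero monotone function is not localized, and the resulting second moments can be of order $2^j$ rather than $1$.

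## 2 Auxiliary lemmas

The first three lemmas give the upper bounds. For a law $Q$ with marginals $Q_i$, let $\mathcal H=\bigoplus_iL_0^2(Q_i)$, where $L^2_0$ denotes the centered functions. For $u\in\mathcal H$, put $S=\sum_iu_i(Y_i)$ and $(Cu)_i=\mathbb E[S\mid Y_i]$. The operator $C$ is self-adjoint and $\langle Cu,u\rangle=\mathbb ES^2$. Hence $C\ge0$, and $\|C\|=K(Q)$ if $\mathcal H\ne\{0\}$.

We start with a Perron–Frobenius argument. For two variables, the idea of using the cone of monotone functions appears in [21].

**Lemma 2.1** *If $Q$ is NRD, then $K(Q)\le2$.*

*Proof* Put $B=\mathrm{Id}-C$, so that $(Bu)_i=-\sum_{j\ne i}\mathbb E[u_j(Y_j)\mid Y_i]$. By NRD, $B$ preserves the cone of those $u$ whose components are all nondecreasing. By Chebyshev's covariance inequality, two elements of this cone have a nonnegative inner product. Therefore $\langle B^{2k+1}u,u\rangle\ge0$ for all $k$ and all $u$ in the cone.

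The spectrum of $B$ lies in $(-\infty,1]$. Letting $k\to\infty$ shows that the spectral measure of such a $u$ has no mass below $-1$. The cone spans a dense subspace, so $B\ge-\mathrm{Id}$. □

The exchangeable pair $(X,-X)$, with $X$ a random sign, shows that $K_n(1)=2$ for $n\ge2$.

The next proof follows Oppenheim's trickle-down method [18], in the localization form developed in [1, 6, 7].

**Lemma 2.2** *The function $k(t)=K_n(e^t)$ is Lipschitz on $[0,\infty)$, and almost everywhere*
$$k'\le k(k-1)\frac{n+1-k}{n}.\tag{3}$$
*Consequently $R^{-1}(1-1/K_n(R))$ is nonincreasing, and $K_n(R)\le2/(2-R)$ for $R<2$. The same holds within the restricted class of Theorem 1.*

*Proof* In this proof, $O(\cdot)$ depends only on $n$. Let $Q=P^w\in\mathcal N_N(e^t)$ with $N\le n$, and let $0<\varepsilon\le\min(t,1/(2n))$. Put
$$w_i'=\min(w_i,e^{t-\varepsilon}),\qquad a_i=1-w_i'/w_i\in[0,\varepsilon].$$
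Given $Y$ with law $Q$, place each index $i$ in a random set $T$ independently with probability $a_i(Y_i)$. Let $\mathcal G$ be generated by $(T,Y_T)$. Given $\mathcal G$, the remaining coordinates have the law $P(\cdot\mid X_T=Y_T)$ biased by $w'$. This operation also preserves the restricted class. With $k_-=k(t-\varepsilon)$, we obtain, for a unit vector $u\in\mathcal H$,
$$\mathbb ES^2-\mathbb E(\mathbb E[S\mid\mathcal G])^2\le k_-\Big(1-\sum_j\mathbb E(\mathbb E[u_j(Y_j)\mid\mathcal G])^2\Big).\tag{4}$$

For every centered square integrable function $V$ of $Y$,
$$\mathbb E(\mathbb E[V\mid\mathcal G])^2=\sum_i\mathbb E\big[a_i(Y_i)(\mathbb E[V\mid Y_i])^2\big]+O(\varepsilon^2)\mathbb EV^2.\tag{5}$$
Indeed, $\{T=\emptyset\}$ contributes $(\mathbb E[V\,\mathbb P(T\ne\emptyset\mid Y)])^2/\mathbb P(T=\emptyset)$, and $\{|T|\ge2\}$ contributes at most $\mathbb E[V^21_{\{|T|\ge2\}}]$. Both are $O(\varepsilon^2)\mathbb EV^2$. With $\rho_i=\prod_{j\ne i}(1-a_j(Y_j))=1+O(\varepsilon)$, the event $\{T=\{i\}\}$ contributes
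$$\mathbb E\Big[a_i(Y_i)\frac{(\mathbb E[V\rho_i\mid Y_i])^2}{\mathbb E[\rho_i\mid Y_i]}\Big].$$
This proves (5).

By the Cauchy–Schwarz inequality,
$$\sum_j(\mathbb E[u_j(Y_j)\mid Y_i])^2\ge u_i^2+n^{-1}((Cu)_i-u_i)^2.$$
Suppose that $K=K(Q)>k_-$. Choose unit vectors $u$ with $\|Cu-Ku\|\to0$, along which $\sum_i\mathbb E[a_iu_i^2]$ tends to some $\tau\in[0,\varepsilon]$. Then (4) and (5) give
$$K-k_-\le\tau\big[K^2-k_-\big(1+(K-1)^2/n\big)\big]+O(\varepsilon^2).$$
In particular $K-k_-=O(\varepsilon)$, so $k_-$ can be replaced by $K$ on the right. Hence
$$K-k_-\le\varepsilon K(K-1)(n+1-K)/n+O(\varepsilon^2).$$
This is trivially true if $K\le k_-$. Letting $K\to k(t)$ shows that the nondecreasing function $k$ is Lipschitz and satisfies (3).

Finally, $k'\le k(k-1)$ says that $e^{-t}(1-1/k)$ is nonincreasing. Its initial value is at most $1/2$ by Lemma 2.1. □

**Lemma 2.3** *Let $Q\in\mathcal N_n(R)$ with $R<2$. Suppose that $\mathbb Eu_i(Y_i)=0$, $|u_i|\le M$ and $\sum_i\mathbb Eu_i^2(Y_i)\le v$. Then, with $c=c(R)>0$,*
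$$\mathbb P(|S|\ge t)\le2e^{-c\min(t^2/v,\ t/M)},\qquad \mathbb E|S|^p\le C(p,R)(v^{p/2}+M^p).$$

*Proof* Fix $R'\in(R,2)$, and put $K=2/(2-R')$ and $\lambda_0=\frac12\ln(R'/R)$. For $|\lambda|\le\lambda_0/M$, the law $Q_\lambda\propto e^{\lambda S}Q$ lies in $\mathcal N_n(R')$, so $K(Q_\lambda)\le K$. The function $v(\lambda)=\sum_i\mathbb E_\lambda u_i^2$ therefore satisfies
$$|v'(\lambda)|=\Big|\operatorname{Cov}_\lambda\Big(S,\sum_iu_i^2\Big)\Big|\le KMv(\lambda).$$
Thus $(\ln\mathbb Ee^{\lambda S})''=\operatorname{Var}_\lambda S\le Ke^{K\lambda_0}v$ on this interval. Chernoff's bound gives the tail estimate, and integration gives the moment estimate. □

We turn to the construction behind the lower bounds. Fix numbers $w(0),w(1),w(2)$ with minimum $1$ and $w(1)>2$, and fix $\gamma\in(2,w(1))$. Encode the values $0,1,2$ by
$$\sigma(0)=(0,0),\qquad\sigma(1)=(1,0),\qquad\sigma(2)=(1,1),$$
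and let $\Delta$ be the triangle with these vertices. For a small $\varepsilon>0$, put
$$\pi=\Big(\frac{1-\varepsilon}2,\varepsilon,\frac{1-\varepsilon}2\Big),\quad W=\sum_v\pi(v)w(v),\quad\nu=\frac{\pi w}{W},\quad z^\circ=\sum_v\nu(v)\sigma(v).$$
For $\theta\in\mathbb R^2$, let $\mathbf m(\theta)$ and $\Sigma(\theta)$ be the mean and covariance matrix of $\sigma$ under $\pi_\theta(v)\propto\pi(v)e^{\theta\cdot\sigma(v)}$. Then $\nabla\mathbf m=\Sigma$, and all entries of $\Sigma(\theta)$ are positive.

The matrix $\Sigma(0)$ has eigenvectors $\mathbf 1=(1,1)$ and $d=(1,-1)$, with eigenvalues $(1-\varepsilon)/2$ and $\varepsilon(1-\varepsilon)/2$. Let $\Pi_{\mathbf 1},\Pi_d$ be the corresponding orthogonal projections, and define the symmetric matrices
$$A_t=W\,\Sigma(0)^{-1}\Big(\frac2{\gamma-2}\Pi_{\mathbf 1}-\frac t\gamma\Pi_d\Big),\qquad0\le t\le1.$$
Since $\gamma<w(1)$, we can fix $\varepsilon$ so small that
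$$\frac1{\nu(0)}+\frac4{\nu(1)}+\frac1{\nu(2)}+d^{\mathsf T}A_1d\le4W\Big(\frac1{1-\varepsilon}+\frac1{\varepsilon w(1)}-\frac1{\varepsilon\gamma}\Big)<0.\tag{6}$$

Let $0<\eta<\delta<1$. Choose a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[\eta,\infty)$, and satisfies $|\rho\chi'(\rho)|+|\rho^2\chi''(\rho)|\le\eta$. A sufficiently stretched smooth step function of $\ln\rho$ will do. Put
$$U(z)=\tfrac12(z-z^\circ)^{\mathsf T}A_{\chi(|z-z^\circ|)}(z-z^\circ).$$
Then $\nabla^2U(z)=A_{\chi(|z-z^\circ|)}+O(\eta)$ everywhere, and $\nabla^2U(z)=A_0$ for $|z-z^\circ|\ge\eta$. For $|h|\le\delta$, define an exchangeable law on $\{0,1,2\}^n$ by
$$P_{n,h}(y)\propto\prod_i\pi(y_i)\cdot e^{nh\cdot Z-nU(Z)},\qquad Z=\frac1n\sum_i\sigma(y_i).\tag{7}$$

To study its conditional laws, fix the values $y_i$ for $i$ in a proper subset $I$, and call the other coordinates *free*. Put $x=1-|I|/n$ and $\zeta=n^{-1}\sum_{i\in I}\sigma(y_i)$, so that $Z\in\Delta'=\zeta+x\Delta$. Define
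$$\theta(z)=h-\nabla U(z),\qquad\Psi(z)=z-\zeta-x\,\mathbf m(\theta(z)).$$
By Brouwer's theorem, $\Psi$ has a zero $z^*\in\Delta'$. Let $\bar A(z)$ be the average of $\nabla^2U$ over the segment $[z^*,z]$, and $\bar\Sigma(z)$ the average of $\Sigma$ over $[\theta(z^*),\theta(z)]$. Then
$$\Psi(z)=M(z)(z-z^*),\qquad M=\mathrm{Id}+x\bar\Sigma\bar A.\tag{8}$$

**Lemma 2.4** *Let $\delta$ and $\eta/\delta$ be small enough. Uniformly in $n$, $h$ and the conditioning, $M(z)^{-1}$ exists and is bounded on $\mathbb R^2$, and all entries of*
$$G(z)=\Sigma(\theta(z))\,M(z)^{-\mathsf T}\bar A(z)$$
*are bounded below by a positive constant on $\Delta$.*

*Proof* The constants in $O(\cdot)$ do not depend on $\delta$ or $\eta$.

• *Suppose that $|z-z^*|\ge\delta$, or that $[z^*,z]$ misses the disc of radius $\eta$ about $z^\circ$.* Then $\bar A=A_0+O(\eta/\delta)$, where $A_0=a\mathbf 1\mathbf 1^{\mathsf T}$ with $a>0$. With $A_0$ in place of $\bar A$, we would have
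$$\det M=1+xa\mathbf 1^{\mathsf T}\bar\Sigma\mathbf 1\ge1,\qquad G=\frac{a\,\Sigma(\theta(z))\mathbf 1\mathbf 1^{\mathsf T}}{1+xa\mathbf 1^{\mathsf T}\bar\Sigma\mathbf 1}.$$
The matrix $\bar\Sigma$ is bounded, and $\theta$ is bounded on $\Delta$. Both claims follow when $\eta/\delta$ is small.

• *Otherwise, $z$ and $z^*$ are within $2\delta$ of $z^\circ$.* Then $\theta(z)$ and $\theta(z^*)$ are $O(\delta)$, so $\bar\Sigma$ and $\Sigma(\theta(z))$ equal $\Sigma(0)+O(\delta)$. Also $\bar A=A_t+O(\eta)$ for some $t\in[0,1]$.

Since $\Psi(z^*)=0$, the barycentric coordinate of $z^*$ in $\Delta$ at $\sigma(v)$ is at least $x\pi_{\theta(z^*)}(v)$. Thus $x\pi(v)\le\nu(v)+O(\delta)$. Taking $v$ with $w(v)=1$ gives $xW\le1+O(\delta)$.

By compactness, it suffices to prove the claims when all these error terms vanish. Then $M$ has eigenvalues $1+2xW/(\gamma-2)$ and $1-txW/\gamma>1/2$. Moreover $G=g_1\Pi_{\mathbf 1}-g_2\Pi_d$, where
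$$g_1=\frac W{(\gamma-2)/2+xW}\ge\frac{2W}\gamma,\qquad0\le g_2=\frac{tW}{\gamma-txW}\le\frac W{\gamma-1}.$$
The entries of $G$ are $(g_1\pm g_2)/2$. They are uniformly positive because $\gamma>2$. □

The next proof uses an integration by parts based on single-site conditional laws, as in Stein's method for mean-field models [5].

**Lemma 2.5** *Fix $\delta,\eta$ as in Lemma 2.4. For all large $n$ and all $|h|\le\delta$, the law $P_{n,h}$ is NRD.*

*Proof* We work under a conditional law as above. Let $e_1,e_2$ be the standard basis of $\mathbb R^2$. Raising one fixed value from $k-1$ to $k$ multiplies the law of the free coordinates by a density proportional to
$$L(Z)=\exp\{-n[U(Z+e_k/n)-U(Z)]\}.$$
Both laws are exchangeable, and (7) has full support. It therefore suffices to show that
$$\operatorname{Cov}(F,L(Z))\le0\tag{9}$$
for every nondecreasing symmetric $\{0,1\}$-valued function $F$ of the free coordinates.

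For a free index $i$, let $D_iF\in\{0,1\}^2$ consist of the increments of $F$ when $y_i$ moves from $0$ to $1$ and from $1$ to $2$. As a function of $y_i$, $F$ equals a constant plus $D_iF\cdot\sigma(y_i)$. Put
$$\mathcal I=\frac1n\sum_{i\notin I}\mathbb E[D_iF\cdot\mathbf 1].$$
Let $\ell_0,\ell_1,\ell_2$ be the affine functions determined by $\sum_v\ell_v(z)=x$ and $\sum_v\ell_v(z)\sigma(v)=z-\zeta$. Then $n\ell_v(Z)$ counts the free coordinates equal to $v$. All constants below are uniform in $n$, $h$, $F$ and the conditioning.

• *A crude bound for $\operatorname{Var}F$.* The values of $Z$ form a triangular grid in $\Delta'$, whose edges correspond to changing one free coordinate. By Stirling's formula,
$$\mathbb P(Z=z)=\exp\{-n(\Phi(z)-\min_{\Delta'}\Phi)+O(\ln n)\},\tag{10}$$
where
$$\Phi(z)=\sum_v\ell_v(z)\ln\frac{\ell_v(z)}{\pi(v)}+U(z)-h\cdot z.$$
Here we use that $n\Phi$ changes by $O(\ln n)$ over distances $O(1/n)$.

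A local minimizer of $\Phi$ on $\Delta'$ is interior, since $t\ln t$ has slope $-\infty$ at $0$. It then satisfies $\ell_v(z)=x\pi_{\theta(z)}(v)$, that is, $\Psi(z)=0$. By (8) and Lemma 2.4, it equals $z^*$. Each component of a set $\{z\in\Delta':\Phi(z)<t\}$ contains a local minimizer. Hence these relatively open sets are path connected.

By symmetry, $F$ is a function of $Z$; we may assume it is not constant. There are grid points $z,z'$ with $F(z)\ne F(z')$, each of probability at least $(n+1)^{-2}\operatorname{Var}F$. Join them by a curve on which $\Phi<\max(\Phi(z),\Phi(z'))+1/n$, and follow it by a grid path at distance $O(1/n)$. By (10), every point of this path has probability at least $n^{-C}\operatorname{Var}F$. Since $F$ changes along one of its edges,
$$\operatorname{Var}F\le n^{C+1}\mathcal I.\tag{11}$$

• *Integration by parts.* Call a smooth function on $\mathbb R^2$ *regular* if it and each of its derivatives are bounded on bounded sets, uniformly in the parameters.

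Put $Z^i=Z-\sigma(Y_i)/n\in\Delta$. Given all other coordinates, a free $Y_i$ has law $\pi_{\theta_n(Z^i)}$, where $\theta_n$ is defined by
$$\theta_n(z)\cdot\sigma(v)=h\cdot\sigma(v)-n[U(z+\sigma(v)/n)-U(z)],\qquad v=1,2.$$
By Taylor's formula, $n(\theta_n-\theta)$ is regular. For a regular vector field $b$, set
$$\mathcal Tb=\frac1n\sum_{i\notin I}b(Z^i)\cdot\big(\sigma(Y_i)-\mathbf m(\theta_n(Z^i))\big).$$
Conditioning the $i$th term on the other coordinates gives $\mathbb E\mathcal Tb=0$ and
$$\operatorname{Cov}(F,\mathcal Tb)=\frac1n\sum_{i\notin I}\mathbb E\big[D_iF\cdot\Sigma(\theta_n(Z^i))\,b(Z^i)\big].\tag{12}$$
Grouping the terms by the value of $Y_i$ gives
$$\mathcal Tb=\sum_v\ell_v(Z)\,b\Big(Z-\frac{\sigma(v)}n\Big)\cdot\Big(\sigma(v)-\mathbf m\Big(\theta_n\Big(Z-\frac{\sigma(v)}n\Big)\Big)\Big).$$
Another use of Taylor's formula yields
$$b(Z)\cdot\Psi(Z)=\mathcal Tb+n^{-1}u_1(Z)\quad\text{with }u_1\text{ regular}.\tag{13}$$

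Now let $u$ be regular, and let $\overline{\nabla u}$ be the average of its gradient over $[z^*,z]$. By (8), $u-u(z^*)=b\cdot\Psi$ with the regular field $b=M^{-\mathsf T}\overline{\nabla u}$. Hence (12) and (13) give
$$|\operatorname{Cov}(F,u(Z))|\le O(\mathcal I)+n^{-1}|\operatorname{Cov}(F,u_1(Z))|.$$
Iterate this a fixed number $N\ge C+1$ of times. As $F$ is an indicator, the last covariance is $O(\operatorname{Var}F)$. By (11),
$$\operatorname{Cov}(F,u(Z))=O(\mathcal I)\quad\text{for every regular }u.\tag{14}$$

• *Proof of (9).* The function $n(L-e^{-\partial_kU})$ is regular. Moreover,
$$e^{-\partial_kU(z^*)}-e^{-\partial_kU(z)}=\tau(z)\big(\partial_kU(z)-\partial_kU(z^*)\big)=b(z)\cdot\Psi(z),$$
where
$$\tau(z)=\int_0^1e^{-(1-t)\partial_kU(z^*)-t\partial_kU(z)}\,dt,\qquad b=\tau M^{-\mathsf T}\bar Ae_k.$$
On $\Delta$ we have $\Sigma(\theta_n)b=\tau Ge_k+O(1/n)$. By Lemma 2.4, both coordinates of this vector exceed some $c>0$ for large $n$. Since $D_iF\ge0$, (12)–(14) give
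$$-\operatorname{Cov}(F,L(Z))\ge c\,\mathcal I-O(\mathcal I/n)\ge0$$
for large $n$. □

**Lemma 2.6** *Let $\delta$ and $\eta/\delta$ be small enough. There is $c>0$ such that, for every large $n$, some $h_n$ with $|h_n|\le\delta/2$ and some $k\in\{1,2\}$ satisfy $\operatorname{Var}Z_k\ge c$ under $P_{n,h_n}^w$.*

*Proof* The law $P_{n,h}^w$ is (7) with $\pi$ replaced by $\nu$. For $z\in\Delta$, let $D(z)$ be the relative entropy of $(1-z_1,z_1-z_2,z_2)$ with respect to $\nu$. Stirling's formula gives, uniformly for $|h|\le\delta$,
$$\Lambda_n(h):=\frac1n\ln\mathbb E_{\nu^{\otimes n}}e^{nh\cdot(Z-z^\circ)-nU(Z)}\longrightarrow\max_{z\in\Delta}\{h\cdot(z-z^\circ)-D(z)-U(z)\}.$$
At $h=0$, the limit is $O(\eta^2)$. For $|h|=\delta/2$, it is at least $c_1\delta^2$: take $z-z^\circ$ to be a small fixed multiple of $h$. If $\eta/\delta$ is small, $\Lambda_n$ therefore attains its minimum over $\{|h|\le\delta/2\}$ at an interior point $h_n$. There $\nabla\Lambda_n=0$, which means that $\mathbb EZ=z^\circ$ under $P^w_{n,h_n}$.

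By (6), the second derivative of $D+U$ at $z^\circ$ in direction $d$ is negative. For some $t,c_2>0$, the average of $D+U$ over the two points $z^\circ\pm td$ thus equals $(D+U)(z^\circ)-2c_2$. Adding a linear function does not change this deficit.

By continuity, there is $\rho>0$ such that, for all $|h|\le\delta$, the function $D+U-h\cdot z$ exceeds its minimum by at least $c_2$ on $\{|z-z^\circ|\le\rho\}$. Formula (10), with $I=\emptyset$ and $\nu$ in place of $\pi$, shows that the probability of this disc tends to zero. Hence $\mathbb E|Z-\mathbb EZ|^2\ge\rho^2/2$ for large $n$. □

## 3 Proofs of the theorems

*Proof of Theorem 1* All examples below are exchangeable and use one nonincreasing weight, so they also cover the restricted class.

• *Part (iii).* Take $(w(0),w(1),w(2))=(R,R,1)$. By Lemmas 2.5 and 2.6, $P^w_{n,h_n}\in\mathcal N_n(R)$, and under this law $\operatorname{Var}\sum_i\sigma_k(Y_i)\ge cn^2$. Since $\sum_i\operatorname{Var}\sigma_k(Y_i)\le n/4$, we get $K_n(R)\ge4cn$ for large $n$.

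• *Part (i).* The upper bound is in Lemma 2.2. For $R<2<R'$, the same lemma and part (iii) give
$$1-\frac1{K_n(R)}\ge\frac R{R'}\Big(1-\frac1{K_n(R')}\Big)\longrightarrow\frac R{R'}.$$
Letting $R'\downarrow2$ proves the lower bound.

• *Part (ii).* Divergence follows from (i) and monotonicity. The function
$$\Gamma(k)=\ln\Big(1-\frac1k\Big)+\frac1{n+1}\ln\frac k{n+1-k}$$
has derivative $n/[k(k-1)(n+1-k)]$. By (3), $K=K_n(2)\ge2$ satisfies $\Gamma(K)\le\Gamma(2)+\ln2$. Therefore
$$\frac{\ln(K/2)}{n+1}\le-\ln\Big(1-\frac1K\Big)\le\frac1{K-1},$$
and $K\lesssim n/\ln n$.

• *Part (iv).* Let $\xi=(\xi_0,\dots,\xi_n)$ be a standard Gaussian vector and $\bar\xi=n^{-1}\sum_{i\ge1}\xi_i$. For a small $\delta\in(0,1)$, put
$$V=\min\{\delta,(\xi_0/\sqrt n-\delta)_+\},\qquad X_i=\xi_i-\bar\xi-V.$$
For Lipschitz $F_1,F_2$ and an independent copy $\xi'$ of $\xi$, the Gaussian covariance identity [15] states that
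$$\operatorname{Cov}(F_1(\xi),F_2(\xi))=\int_0^1\mathbb E[\nabla F_1(\xi)\cdot\nabla F_2(\xi^t)]\,dt,\qquad\xi^t=t\xi+\sqrt{1-t^2}\,\xi'.$$
Take $F_1=u(X_I)$ and $F_2=v(X_J)$, with $I,J$ disjoint and $u,v$ smooth, Lipschitz and nondecreasing. The inner product equals
$$\Big(\sum_{i\in I}\partial_iu\Big)\Big(\sum_{j\in J}\partial_jv\Big)\Big(V'(\xi_0)V'(\xi^t_0)-\frac1n\Big)\le0.$$
By the usual approximation, $X$ is NA.

Bias $X$ by $w_\lambda(x)=e^{\lambda(1-\tanh x)}$, where $0\le\lambda\le\lambda_0=\min(\frac14,\frac12\ln R)$, and call the result $Q_\lambda$. This reweights the law of $V$ by
$$L_\lambda(v)=\mathbb E\prod_iw_\lambda(\xi_i-\bar\xi-v)\le e^{n\lambda v}L_\lambda(0).$$
Since $\mathbb P(V>0)\le e^{-n\delta^2/2}$, we have $Q_\lambda(0<V\le\delta^2)\to0$ uniformly in $\lambda$. Also $Q_0(V=0)\to1$.

Let $T=\sum_{i\ge1}(\xi_i-\bar\xi)^2$. Before biasing, $\mathbb Ee^{T/4}\le2^{n/2}$, and the total weight lies in $[1,e^{n/2}]$. Jensen's inequality gives $\mathbb ET\le4n$ under both $Q_\lambda$ and $Q_\lambda(\cdot\mid V=0)$. Under the latter law, with probability at least $1/2$, at least half of the numbers $|\xi_i-\bar\xi|$ are at most $4$. Hence
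$$L_{\lambda_0}(\delta)\ge\tfrac12e^{c\lambda_0\delta n}L_{\lambda_0}(0)$$
with an absolute $c>0$. As $\mathbb P(V=\delta)=e^{-2n\delta^2+O(\ln n)}$, a small $\delta$ gives $Q_{\lambda_0}(V=0)\to0$.

For large $n$, continuity now gives a $\lambda$ with $Q_\lambda(V=0)=1/2$. Under this law, $\operatorname{Var}\sum_iX_i=n^2\operatorname{Var}V\gtrsim n^2$, whereas $\sum_i\mathbb EX_i^2\le5n$. □

*Proof of Theorem 2* The estimated coefficients satisfy
$$\hat\beta_{j,k}-\beta_{j,k}=\frac{\hat\mu_n}n\sum_i\frac{\psi_{j,k}(Y_i)-\beta_{j,k}}{\omega(Y_i)}.\tag{15}$$
Here $\hat\mu_n\lesssim1$. By (1), the summands are centered, have second moments $O(1)$, and are bounded by $O(2^{j/2})$. The same holds for $\hat\alpha_{j,k}$. At each level, only $O(1)$ basis functions are nonzero at a given point $y$.

• *Part (i).* By Lemma 2.3, the coefficient errors have $p$th moments $O(n^{-p/2})$ when $2^j\lesssim n$. Together with Lemma 1.1, this gives
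$$\mathbb E|\hat f^{\rm lin}(y)-f(y)|^p\lesssim(2^{j_0}/n)^{p/2}+2^{-j_0s'p},$$
which is the first claim.

For the second claim we use the standard thresholding argument [9]. Let $\Omega$ be the event that $|\hat\beta_{j,k}-\beta_{j,k}|<\kappa t_n/2$ whenever $j_0\le j\le j_1$ and $\psi_{j,k}(y)\ne0$. Since $2^{j_1}\lesssim n/\ln n$, Lemma 2.3 gives $\mathbb P(\Omega^c)\lesssim n^{-c\kappa}\ln n$ for $\kappa\ge1$.

On $\Omega$, each of these thresholded coefficients differs from $\beta_{j,k}$ by $O(\min(|\beta_{j,k}|,t_n))$. Their total contribution to the error is bounded by a constant times
$$\sum_j\min(2^{-js'},2^{j/2}t_n)\lesssim t_n^{2s'/(2s'+1)}.$$
On $\Omega^c$ their contribution is $O(n)$, which is negligible in $p$th mean for large $\kappa$. The scaling coefficients and the levels above $j_1$ add $O(n^{-mp/(2m+1)}+2^{-j_1s'p})$ to the risk. This is also of smaller order.

• *Part (ii).* By (15) and Theorem 1(ii), the coefficient errors have second moments $O(1/\ln n)$. The quadratic risk is thus $O(2^{j_0}/\ln n+2^{-2j_0s'})$. Jensen's inequality covers $p<2$.

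• *Part (iii).* The function $\omega$ has Lebesgue points $y',y''\in(0,1)$ with $\omega(y')>2\omega(y'')$. Choose smooth densities $f_0,f_1,f_2$ supported in disjoint intervals $J_0<J_1<J_2$ of $(0,1)$, with $f_1$ a narrow bump at $y'$ and one of $f_0,f_2$ a narrow bump at $y''$. Then $w(v)=\int\omega f_v$ satisfies $w(1)>2\min_vw(v)$. Rescaling $w$ does not change biased laws, so Lemmas 2.5 and 2.6 apply. Let $H\ge\max_v\|f_v\|_{B^s_{r,q}}$.

Draw labels from $P_{n,h}$. Given the labels, draw the $X_i$ independently, with density $f_v$ if the label is $v$. The supports are ordered, so $X$ is NRD by Lemma 2.5.

After biasing by $\omega$, the labels have law $P^w_{n,h}$, and an observation with label $v$ has density $\omega f_v/w(v)$. Let $\lambda_v$ be the biased probability of label $v$. Then (1) holds with
$$f=\sum_va_vf_v\in B^s_{r,q}(H),\qquad a_v=\frac{\lambda_v/w(v)}{\sum_u\lambda_u/w(u)}.$$

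Take $h_n$ and $k$ from Lemma 2.6. Let $(f,Q)$ and $(\tilde f,\tilde Q)$ correspond to $h_n$ and $h_n+e_k/n$. Since $0\le Z_k\le1$,
$$\frac{d\tilde Q}{dQ}=\frac{e^{Z_k}}{\mathbb E_Qe^{Z_k}}\ge e^{-1},\qquad\mathbb E_{\tilde Q}Z_k-\mathbb E_QZ_k=\frac{\operatorname{Cov}_Q(Z_k,e^{Z_k})}{\mathbb E_Qe^{Z_k}}\ge\frac ce.$$
The two vectors $(\lambda_v)$ therefore stay a fixed distance apart. So do the two vectors $(a_v)$, because $\lambda$ is a Lipschitz function of $a$. At a maximum point $y$ of one of the $f_v$, we get $|f(y)-\tilde f(y)|\ge c'$, with $c'>0$ independent of $n$. Every estimator then satisfies
$$\mathbb E_Q|\hat f(y)-f(y)|^p+\mathbb E_{\tilde Q}|\hat f(y)-\tilde f(y)|^p\ge e^{-1}(c'/2)^p,$$
which proves (iii). □
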